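# Tight Bounds on the Extra Delay Needed for Stable Slot Bartering in Ground Delay Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Ground Delay Program, airlines own arrival slots and exchange them through a mediator, without money. Once an airline may delay one flight to advance another, every slot assignment may be blocked by a group of airlines that would all do strictly better by trading among themselves. In this paper, we let the mediator promise an unblocked set of arrival times and then land each flight at most $\delta$ slots after its promised time, extending the program by up to $\delta$ slots. We determine how large $\delta$ must be in the worst case. With $n$ slots, arbitrary preferences, and at most $k$ flights per airline ($2\le k\le n/4$), the answer is $\Theta(k\log(n/k))$. With costs that are additive over flights and airlines of any size, it is $\Theta(\sqrt n)$, and the lower bound holds even for linear delay costs. For additive costs, $O(\log n)$ slots suffice if an airline only joins a group that saves it more than the cost of its costliest flight.

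**Keywords:** air traffic flow management; ground delay programs; slot trading; core; iterative rounding

## 1. INTRODUCTION

When weather reduces the arrival capacity of an airport in the United States, the Federal Aviation Administration issues a Ground Delay Program (GDP). The remaining arrival slots are divided among the airlines by the Ration-By-Schedule (RBS) procedure. From then on, each airline is regarded as the owner of its slots.

Vossen and Ball [23] showed that the subsequent exchange of slots can be understood as mediated bartering with one-for-one offers. They proposed to go further and admit offers that involve several slots, so that an airline could accept delay on one flight in return for relief on another (see also [24]). They also raised the possibility of side payments. These proposals lead to a basic question: if airlines trade according to their actual economic priorities, can the mediator still respect their ownership of slots?

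The standard test is *stability*, or membership in the weak core. No group of airlines should be able to make all of its members strictly better off using only the slots they own. A stable assignment exists when each airline has one flight [20]. Schummer and Vohra [19] obtain one for any number of flights, but in their model an airline counts as better off only if none of its flights is delayed further. Ho and Rodivilov [7] treat lexicographic preferences, and Balakrishnan [1] gives sufficient conditions for stability. In general, the core of an exchange economy with several indivisible goods per agent can be empty [12], and existence theorems require special preferences [6].

A different line of work restores existence by relaxing supply [4, 15, 16]. For bundles of size at most $k$, it adds up to $k-1$ units of each good. Jantschgi, Nguyen, and Teytelboym [10] use this approach to obtain near-feasible core allocations. On a runway, however, such a guarantee allows $k$ flights in every slot, and the excess accumulates in a queue. Treating runs of consecutive slots as single goods reduces the resulting delay bound only to $O(\sqrt{kn})$ for a program with $n$ slots.

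Our objective is to determine the delay that stability actually requires. The mediator assigns *planned* arrival times, which must be stable but may conflict. RBS then resolves the conflicts. We call the largest resulting delay, measured in slots, the *overload*. We prove the following.

- For arbitrary preferences and at most $k$ flights per airline, overload $O(k\log(2n/k))$ always suffices. This is tight for all $2\le k\le n/4$. The requirement therefore jumps from zero with one flight per airline to $\Theta(\log n)$ with two.
- For costs that are additive over flights, overload $O(\sqrt n)$ suffices, whatever the sizes of the airlines. This is tight even for linear delay costs with earliest arrival times, a case in which side payments would remove the need for any overload.
- For additive costs and airlines of any size, overload $O(\log n)$ suffices for stability up to the cost of one flight.

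The upper bounds start from an equilibrium with random budgets, as in [4, 10, 16]. We round it by grouping along the time axis, a technique from bin packing [11], discrepancy theory [3], and flow-time scheduling [2, 9]. The lower bounds apply to every stable allocation, however it is found. Our results on stability are existence results, and they take the airlines' costs as known.

Section 2 describes the model. Section 3 proves the upper bounds and applies the method to the mediator's optimization problem. Section 4 gives the matching lower bounds.

## 2. BARTERING WITH COMPLEX OFFERS

We consider a GDP after the initial rationing, with the following notation:

- $1,\dots,n$, the equally spaced slots, each initially assigned to one of $n\ge 2$ flights;
- $A$, the airlines, where airline $a$ has flights $F_a$ and owns their initial slots $S_a$;
- $x_a:F_a\to\{1,\dots,n,\infty\}$, a *plan* for airline $a$, which gives each flight a planned time or cancels it ($\infty$);
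- $C_a(x_a)\in[0,\infty]$, the cost of a plan, which is finite for the initial plan.

Since $C_a$ is arbitrary, it can represent any ranking of plans. This includes earliest arrival times, conditional cancelations, and banks of connecting flights [8].

Costs are *additive* if $C_a(x_a)=\sum_{f\in F_a}c_f(x_a(f))$ with $c_f\ge0$. They are *linear* if, in addition, each flight has a weight $w_f>0$ and an earliest arrival time $e_f$ such that
$$c_f(t)=w_f\,(t-e_f)\qquad\text{for } t\ge e_f,$$
while earlier arrival and cancelation have infinite cost. The OPTIFLOW costs used in [23] are additive.

### 2.1. Stability

An *allocation* $x$ consists of one plan per airline. It is *conflict-free* if no two flights share a slot. A *trade* for a nonempty coalition $B\subseteq A$ consists of plans $(y_a)_{a\in B}$ whose non-canceled flights occupy distinct slots of $\bigcup_{a\in B}S_a$. The trade *blocks* $x$ if $C_a(y_a)<C_a(x_a)$ for all $a\in B$.

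An allocation is *stable* if no trade blocks it. In particular, no airline's plan then costs more than its initial plan. An allocation is *efficient* if no conflict-free allocation lowers the cost of one airline without raising that of another.

### 2.2. Overload

The *load* of an interval $J$ of slots is the number of flights planned in $J$. The *overload* of an allocation is the least $\delta\ge0$ such that every interval $J$ has load at most $|J|+\delta$.

A *schedule* lands the non-canceled flights in distinct slots, and may use slots $n+1,n+2,\dots$ after the program. To turn an allocation into a schedule we run RBS on the planned times. That is, we take the flights in order of planned time and give each the first free slot at or after that time. The following standard fact explains the role of the overload.

**THEOREM 2.1:** If an allocation has overload $\delta$, RBS lands every non-canceled flight at most $\delta$ slots after its planned time. No schedule that lands these flights at or after their planned times has a smaller maximum delay.

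**PROOF:** Suppose a flight planned at $t$ receives slot $t'$. Let $s$ be the least slot such that $s,\dots,t'$ are all occupied at that moment. The flights in these slots are planned in $[s,t]$. Hence $t'-s+1\le t-s+1+\delta$. Conversely, if $\delta>0$, some interval $J$ has load $|J|+\delta$, and one of its flights must land at least $\delta$ slots after the end of $J$. □

Note that stability and efficiency refer to planned times, and that the additional delay may also fall on airlines that do not trade.

For linear costs there is a direct statement about actual times. Call a schedule *$\delta$-stable* if no trade saves each member $a$ of its coalition more than $\delta\sum_{f\in F_a}w_f$, that is, more than $\delta$ slots of weighted mean delay. By Theorem 2.1, a stable allocation with overload at most $\delta$ yields a $\delta$-stable schedule.

## 3. STABLE ALLOCATIONS WITH SMALL OVERLOAD

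We proceed in two steps. First, we find a cost target for each airline such that no coalition can beat its targets and lotteries can meet them. Second, we replace the lotteries by single plans.

### 3.1. Cost Targets

Consider vectors $\tau=(\tau_a)_{a\in A}$ in which each $\tau_a$ is a finite value of $C_a$. There are finitely many such vectors. We call $\tau$

- *unblocked* if no trade gives every member $a$ of its coalition a cost below $\tau_a$;
- *supported* if each airline $a$ has a lottery over plans of cost at most $\tau_a$, such that the total expected load of each slot is at most 1.

The following lemma is a form of Scarf's theorem [17]. We include a proof by random budgets, following the idea of [10, 16].

**LEMMA 3.1:** There is a supported, unblocked vector $\tau$ such that every allocation with $C_a(x_a)\le\tau_a$ for all $a$ is stable and efficient.

**PROOF:** Fix $P>0$ and consider slot prices $p\in[0,P]^n$. Let $p(x_a)$ be the sum, over the non-canceled flights of $a$, of the prices of their planned slots. For $b\in[0,1]$, let $x_a(p,b)$ be a plan of least cost subject to
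$$p(x_a)\le p(S_a)+b,$$
with ties broken in a fixed order. The initial plan satisfies this constraint, so the least cost is finite.

Let $Z_t(p)$ be the expected load of slot $t$, minus 1, when $b$ is uniform on $[0,1]$. Given $p$, the set of affordable plans is locally constant in the prices for all but finitely many $b$. Hence $Z$ is continuous, by bounded convergence. By Brouwer's theorem, the map
$$p_t\mapsto\min\{P,\max\{0,p_t+Z_t(p)\}\}$$
has a fixed point $p$. At this point, $Z_t>0$ implies $p_t=P$, and $Z_t<0$ implies $p_t=0$. Summing the budget constraints gives
$$P\sum_t\max\{Z_t,0\}=\sum_t p_tZ_t\le|A|.\tag{1}$$

Set $\tau_a=C_a(x_a(p,0))$. Every plan $x_a(p,b)$ has cost at most $\tau_a$. Every plan of cost below $\tau_a$ has price above $p(S_a)$. Since the total price of a trade is at most that of the coalition's own slots, $\tau$ is unblocked.

Now let $P\to\infty$ along a sequence on which $\tau$ is constant and the lotteries converge. By (1), this $\tau$ is supported.

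Finally, among the supported, unblocked vectors choose one that minimizes $\sum_a\tau_a$. An allocation that meets these targets is stable. If a conflict-free allocation dominated it, the cost vector of that allocation would be supported and unblocked and would have a smaller sum. This proves efficiency. □

### 3.2. Rounding

To treat all cases together, suppose that the flights are partitioned into *units*, each with a lottery over plans for its flights. A unit will be either an airline or a single flight. We use the following terms:

- the *surplus* of a unit is the size of its lottery's support minus one, and the unit is *undecided* if its surplus is positive;
- $M$ is the number of flights in undecided units;
- $N(t)$ is the expected number of flights planned at or before slot $t$;
- a *revision* replaces each lottery by one whose support is contained in the current support.

The revisions that satisfy $r$ given linear equations form a polytope. At a vertex, the number of positive probabilities is at most $r$ plus the number of units. Therefore,
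$$\text{the total surplus at a vertex is at most } r.\tag{2}$$

We always start with expected load at most 1 in each slot. If we reach an allocation while changing each $N(t)$ by at most $D$, its overload is thus at most $2D$. The next two lemmas control these changes.

**LEMMA 3.2:** For any $\gamma\ge1$, there is a system of at most $M/\gamma$ linear equations, satisfied by the current lotteries, such that any revision satisfying the system changes each $N(t)$ by less than $\gamma+1$.

**PROOF:** Create an entry for each undecided unit, each plan in its support, and each of its flights. The weight of the entry is the probability of the plan, and its time is the flight's planned time. The total weight is $M$ under every revision.

Sort the entries by time, with cancelations last. Divide them into consecutive groups, closing a group as soon as its weight reaches $\gamma$. There are at most $M/\gamma$ closed groups, each of weight below $\gamma+1$, and a remainder of weight below $\gamma$.

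The equations fix the weight of each closed group, and hence also that of the remainder. The entries with time at most $t$ consist of whole groups and part of one further group. The weight of this part lies in $[0,\gamma+1)$ both before and after the revision. □

An airline with additive costs can also be rounded on its own, by a network flow argument of the kind used in [5].

**LEMMA 3.3:** Suppose airline $a$ has additive costs and a lottery of expected cost at most $\tau_a<\infty$. The lottery can be replaced by a single plan of cost at most $\tau_a$, changing each $N(t)$ by less than 1.

**PROOF:** Let $N_a(t)$ be the airline's contribution to $N(t)$. Form a network with a unit supply at each $f\in F_a$ and a path $1\to2\to\dots\to n\to\infty$ that ends in the sink. Add an arc of cost $c_f(t)$ from $f$ to each time $t$ that $f$ receives with positive probability. Require the flow on the path arc leaving $t$ to lie between $\lfloor N_a(t)\rfloor$ and $\lceil N_a(t)\rceil$.

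The lottery defines a feasible flow of cost at most $\tau_a$. Since all bounds are integers, there is an integral flow of no greater cost. This flow is the required plan. □

### 3.3. Arbitrary Preferences

We can now state the first main result. It also accommodates a few hub carriers of any size, provided that their costs are additive.

**THEOREM 3.4:** Let $1\le k\le n$. Suppose that $g\ge0$ airlines have additive costs, and that every other airline has arbitrary costs and at most $k$ flights. Then there is a stable and efficient allocation with overload at most
$$2g+(4k+2)\log_2(2n/k).$$

**PROOF:** Take the targets and lotteries of Lemma 3.1, with airlines as units. First apply Lemma 3.3 to the $g$ additive airlines. Then, as long as $M>0$, perform the following round: impose the equations of Lemma 3.2 with $\gamma=2k$, and move to a vertex.

By (2), at most $M/(2k)$ airlines remain undecided after the round. They have at most $M/2$ flights, and none remain if $M<2k$. Round $i+1$ can therefore occur only if $n/2^{i-1}\ge2k$, so there are at most $\log_2(2n/k)$ rounds.

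In total, each $N(t)$ changes by at most $g+(2k+1)\log_2(2n/k)$, which gives the bound on the overload. Every final plan meets its airline's target, so Lemma 3.1 gives stability and efficiency. □

### 3.4. Additive Costs

If all costs are additive, we can choose anew in each round which airlines to treat as large. This removes the dependence on $k$.

**THEOREM 3.5:** If all airlines have additive costs, there is a stable and efficient allocation with overload at most $28\sqrt n$.

**PROOF:** Start from Lemma 3.1, with airlines as units. Consider a round that begins with $M\ge1$. Fewer than $\sqrt M$ undecided airlines have more than $\sqrt M$ flights, and we apply Lemma 3.3 to each of them. We then impose the equations of Lemma 3.2 with $\gamma=2\sqrt M$ and move to a vertex.

By (2), at most $\sqrt M/2$ airlines remain undecided, and they have at most $M/2$ flights. The round changes each $N(t)$ by less than $3\sqrt M+1\le4\sqrt M$. The total change is therefore less than
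$$4\sqrt n\sum_{i\ge0}2^{-i/2}<14\sqrt n.$$
All targets are met, and the result follows as before. □

Section 4 shows that the order $\sqrt n$ cannot be improved. It falls to $\log n$, however, under a weaker notion of stability. Call an allocation of finite cost *stable up to one flight* if no trade gives each member $a$ of its coalition a cost below
$$C_a(x_a)-\max_{f\in F_a}c_f(x_a(f)).$$
The proof below drops a cost constraint once only one flight is fractional, in the spirit of [13].

**THEOREM 3.6:** If all airlines have additive costs, there is an allocation that is stable up to one flight and has overload at most $10\log_2 n$.

**PROOF:** Start from Lemma 3.1, but make each flight a unit with its marginal lottery. By additivity, the expected cost of airline $a$ is still at most $\tau_a$. Initially all airlines are *active*.

In each round, impose the equations of Lemma 3.2 with $\gamma=4$. For each active airline, add one equation that fixes its expected cost. Move to a vertex, and deactivate every active airline whose flights have total surplus at most 1. If any airline was deactivated, drop its equation, move to a vertex of the new polytope of revisions, and repeat with the same group equations. The round ends when no airline is deactivated.

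Let $E$ be the total surplus at the end of a round that began with $M$ undecided flights. Each active airline has surplus at least 2, so at most $E/2$ airlines are active. By (2),
$$E\le\lfloor M/4\rfloor+E/2.$$
Hence at most $M/2$ flights remain undecided, and none remain if $M<4$. There are at most $\log_2n$ rounds, each of which changes $N(t)$ by less than 5. This gives the bound on the overload.

When an airline is deactivated, all its flights except at most one have their final times. As costs are nonnegative, these flights cost at most $\tau_a$ in total. The remaining flight keeps a time from its original support and so has finite cost. Since $\tau$ is unblocked, the allocation is stable up to one flight. □

### 3.5. Implications

These results also cover bartering across simultaneous GDPs. We concatenate the slot sequences of the airports and give infinite cost to a flight planned at the wrong airport. The bounds then hold at every airport, with $n$ the total number of slots.

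In addition, the rounding applies to the mediator's optimization problem with complex offers. Here it runs in polynomial time and also produces side payments.

**THEOREM 3.7:** Suppose each airline has at most $k\le n$ flights and submits an explicit list of plans with rational costs, including its initial plan. In polynomial time, one can select a listed plan $x_a$ for each airline, and prices $p\ge0$, such that

1. the overload is at most $(4k+2)\log_2(2n/k)$;
2. the total cost is at most that of any conflict-free selection;
3. each $x_a$ minimizes cost plus price over the airline's list, and the net payments $p(x_a)-p(S_a)$ have a nonnegative sum.

**PROOF:** Solve the linear program that minimizes total expected cost over lotteries on the lists, subject to expected load at most 1 in each slot. Let $p$ be optimal dual prices for the slots, and let $\mu_a$ be the minimum of cost plus price on the list of $a$. By duality, the optimal value is $\sum_a\mu_a-\sum_tp_t$, and every plan in the support of $a$ attains $\mu_a$.

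Round as in Theorem 3.4 with $g=0$, always choosing a vertex of least expected total cost. This takes $O(\log n)$ linear programs. Their matrices have integer entries at most $k$, so each round adds only polynomially many bits to a common denominator of the probabilities.

The total cost never increases, which gives the first two claims. Finally, $C_a(x_a)+p(x_a)=\mu_a$ for each $a$, and $\sum_aC_a(x_a)\le\sum_a\mu_a-\sum_tp_t$. Hence $\sum_ap(x_a)\ge\sum_tp_t$. □

## 4. LOWER BOUNDS ON THE OVERLOAD

We now show that Theorem 3.4 (with $g=0$) and Theorem 3.5 are best possible up to constant factors.

### 4.1. Nested Two-for-Two Trades

The first construction starts from four airlines whose two-for-two trades cycle. Any stable allocation must then place too many of their flights before some point in time. By inserting a copy of the construction at every possible such point, we make these excesses add up. Recursion also underlies the logarithmic discrepancy bound of [14], but the argument here does not rely on that result.

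**THEOREM 4.1:** Let $2\le k\le n/4$ and $b=\lfloor k/2\rfloor$. There is a GDP with $n$ slots and at most $k$ flights per airline in which every stable allocation has overload at least
$$b\,\lfloor\log_8(n/b)\rfloor=\Omega\big(k\log(n/k)\big).$$
All costs are nondecreasing in the planned times. For $k=2$, they are also additive.

**PROOF:** We define programs $G_h$ recursively. The program $G_0$ is empty. The program $G_h$ has eight *blocks* of $b$ slots, with a copy of $G_{h-1}$ between each pair of consecutive blocks. Each copy has its own airlines. By induction, $G_h$ has at most $8^hb$ slots.

The eight blocks belong to four airlines, each with two banks of $b$ flights. Table 1 lists three pairs of blocks for each airline. The initial pair gives the blocks that its first and second banks occupy at the start.

| Airline | First choice | Second choice | Initial pair | Sum $\sigma_a$ |
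|---|---|---|---|---|
| $a_1$ | (4,5) | (3,6) | (1,8) | 9 |
| $a_2$ | (2,7) | (1,8) | (4,5) | 9 |
| $a_3$ | (1,7) | (3,5) | (2,6) | 8 |
| $a_4$ | (2,8) | (4,6) | (3,7) | 10 |

*Table 1. Offers of the four airlines.*

The *index* of one of their flights is the least $i$ such that the flight is planned no later than the end of block $i$. If the flight is canceled or planned after block 8, its index is 10. Let $u$ and $v$ be the largest indices in an airline's first and second banks. Its cost is
$$u+v+\pi_a(u).$$
Here $\pi_a(u)$ equals $0$, $\tfrac14$, or $\tfrac12$ if $u$ is the first entry of the airline's first choice, second choice, or initial pair, respectively. Otherwise it equals $\tfrac34$. This cost is nondecreasing, and it is additive when $b=1$.

Take $h=\lfloor\log_8(n/b)\rfloor$, and append one-flight airlines of zero cost to $G_h$ until there are $n$ slots. Fix a stable allocation. The result follows from three propositions about each copy in the construction.

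- *Every flight is planned no later than the end of its copy.*

  The initial cost is $\sigma_a+\tfrac12$, so stability gives $u+v\le\sigma_a\le10$. As $u,v\ge1$, neither index equals 10.

- *In a nonempty copy, there is an $i\in\{1,\dots,7\}$ such that at least $i+1$ of the eight bank indices are at most $i$.*

  Suppose not. Then the $j$th smallest index is at least $j$ for every $j$. The indices sum to at most $\sum_a\sigma_a=36$, so they are exactly $1,\dots,8$, and $u+v=\sigma_a$ for each airline. Stability now gives $\pi_a(u)\le\tfrac12$, so each airline has one of its pairs in Table 1.

  The pairs of $a_1$ and $a_2$ are closed under the reflection $i\mapsto9-i$. The indices of $a_3$ and $a_4$ must therefore be reflections of each other. This leaves the four cases in Table 2. In each case, the coalition shown can redistribute its own blocks so that every member has a lower cost. This contradicts stability.

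| Pairs of $a_1,a_2,a_3,a_4$ | Coalition | Its new pairs |
|---|---|---|
| (1,8), (4,5), (2,6), (3,7) | $a_1,a_2$ | (4,5), (1,8) |
| (4,5), (1,8), (2,6), (3,7) | $a_2,a_3,a_4$ | (2,7), (3,5), (4,6) |
| (1,8), (2,7), (3,5), (4,6) | $a_1,a_3,a_4$ | (3,6), (1,7), (2,8) |
| (3,6), (4,5), (1,7), (2,8) | $a_1,a_2$ | (4,5), (1,8) |

*Table 2. Blocking trades.*

- *If a copy of $G_j$ occupies slots $\alpha+1,\dots,\beta$, then for some $t\in[\alpha,\beta]$ at least $t-\alpha+bj$ of its flights are planned at or before $t$.*

  For $j=0$, take $t=\alpha$. For $j>0$, take $i$ from the second proposition, and let $\alpha'$ be the last slot of block $i$. At least $(i+1)b$ flights of the four airlines are planned at or before $\alpha'$. By the first proposition, so are all flights of the first $i-1$ inner copies. Together these are at least $\alpha'-\alpha+b$ flights.

  By induction, for some $t$ between $\alpha'$ and the end of the $i$th inner copy, that copy has at least $t-\alpha'+b(j-1)$ flights planned at or before $t$. Adding the two counts proves the proposition.

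Applied to $G_h$ itself, the last proposition gives an interval $[1,t]$ with load at least $t+bh$. □

### 4.2. Linear Delay Costs

For large $k$, the preceding construction relies on banks whose flights must move together. One might expect linear costs to behave much better. However, an airline that gives up one very valuable slot must be compensated on many ordinary flights at once, and this has a similar effect. We use it to embed many copies of the classical three-player majority game in a single GDP.

The result is stated for actual schedules, so it does not depend on the use of planned times.

**THEOREM 4.2:** For all integers $\delta\ge1$ and $n\ge3\cdot10^8\,\delta^2$, there is a GDP with $n$ slots, linear costs, and at most $200\delta+1$ flights per airline that has no $\delta$-stable schedule. In particular, every stable allocation for this GDP has overload greater than $\delta$.

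**PROOF:** Let $q=100\delta$. A *bystander* is a one-flight airline whose flight has weight 1 and whose earliest arrival time is its own slot.

A *stage* with $W$ trading flights is a run of $801W$ consecutive slots. Some trading flights initially occupy the *early* slots at its start, and the others occupy the *late* slots at its end. The $800W$ slots in between belong to bystanders. Each trading flight has a *value* $v_f$ and weight $v_f/(800W)$. Its earliest arrival time is the first slot of its stage.

Such a flight costs at most $v_f/800$ in an early slot and at most $v_f+v_f/800$ in a late slot. It costs at least $v_f$ if it lands at or after the first late slot.

The GDP has one common stage $Z$ and $q$ *cells*. Cell $i$ has two stages of its own, $X_i$ and $Y_i$, and the fifteen airlines in Table 3.

| Airlines | Flights in early slots (per airline) | Flights in late slots (per airline) |
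|---|---|---|
| 10 sellers | one in $Z$, of value $1.6q$ | $2q$ in $Y_i$, of value 1 each |
| 3 brokers | $q$ in $Y_i$, of value $0.01$ each | $q$ in $X_i$, of value 1 each |
| 2 buyers | $q$ in $X_i$, of value 1 each | one in $Z$, of value $2q$ |

*Table 3. The airlines of cell $i$.*

The stages use $801(28q^2+12q)\le3\cdot10^8\delta^2$ slots. Any remaining slots go to further bystanders.

Suppose that a $\delta$-stable schedule $x$ exists. Comparison with the initial plans shows that all its costs are finite, so no flight is canceled or lands before its earliest time. Say that a trading flight *wins* if it lands before the first late slot of its stage. For an airline in Table 3, let $U_a$ be the total value of its winning flights, and let $V_a\le4q$ be the total value of all its flights. We need two propositions.

- *The number of winners in a stage exceeds its number of early slots by at most $\delta=0.01q$.*

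  A bystander can obtain cost zero on its own, so it lands at most $\delta$ slots after its initial slot. The winners and bystanders of a stage therefore occupy distinct slots among the early slots, the bystanders' slots, and the next $\delta$ slots.

- *No trade $y$ among airlines of Table 3 that keeps each flight in its stage has $U_a(y)>U_a(x)+0.01q$ for all its members.*

  The cost estimates above give
  $$C_a(x_a)\ge V_a-U_a(x),\qquad C_a(y_a)\le V_a-U_a(y)+q/200.$$
  Each member would thus save more than $q/200$. But every stage has $W\ge\delta$, so $\delta\sum_{f\in F_a}w_f\le V_a/800\le q/200$. This contradicts $\delta$-stability.

Applied to a single airline, the second proposition shows that $U_a(x)$ falls short of its initial value by at most $0.01q$.

Stage $Z$ has at most $10q+\delta<11q$ winners. Hence some cell $i$ has at most 10 winners in $Z$, and we restrict attention to this cell.

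A seller that does not win in $Z$ must have at least $1.59q$ winners in $Y_i$. Since $Y_i$ has at most $3.01q$ winners, there is at most one such seller. At least nine sellers therefore win in $Z$, so one of the two buyers does not. This buyer has $U_a(x)\le q$, and it has at least $0.99q$ winners in $X_i$.

Stage $X_i$ has at most $2.01q$ winners, so the three brokers have at most $1.02q$ of them. Some two brokers thus have at most $0.68q$ together. Finally, one of the ten sellers has at most $0.301q$ winners in $Y_i$, and hence has $U_a(x)\le1.901q$.

This seller, this buyer, and these two brokers can make the following swaps of their initial slots.

1. In $Z$, the buyer takes the seller's early slot. It obtains $U_a(y)\ge2q$.
2. In $Y_i$, the seller takes the brokers' $2q$ early slots. It obtains $U_a(y)=2q$.
3. In $X_i$, each broker takes as many of the buyer's early slots as it has winners there under $x$, plus $0.1q$. This uses at most $0.88q$ of the buyer's $q$ slots. A broker's flights in $Y_i$ have total value $0.01q$, so each broker obtains $U_a(y)\ge U_a(x)+0.09q$.

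Each of the four airlines gains more than $0.01q$, contradicting the second proposition. The statement about overload follows from Theorem 2.1. □

### 4.3. Implications

Together with Section 3, these bounds bear on two of the extensions proposed in [23].

**Complex Trades**

With at most $k$ flights per airline and $2\le k\le n/4$, the worst-case overload needed for stability is $\Theta(k\log(n/k))$. No fixed allowance is sufficient, even with two flights per airline. On the other hand, the allowance is a vanishing fraction of the program's length whenever $k=o(n)$, whatever the airlines' preferences. When $k$ is proportional to $n$, it need not be.

**Side Payments**

With additive costs and money, the dual prices of the assignment problem support a conflict-free assignment that no coalition can improve upon [21, 22]. Without money, Theorems 3.5 and 4.2 show that the worst-case overload is $\Theta(\sqrt n)$. For linear costs, this is also the order of the smallest $\delta$ for which a $\delta$-stable schedule always exists. These bounds measure what is lost in stability by excluding side payments.

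**Open Questions**

We have not optimized the constants, and those in Theorem 4.2 make it an asymptotic statement only. For additive costs and at most $k\ge2$ flights per airline, the required overload lies between $\Omega(\min\{k,\sqrt n\})$ and $O(\min\{k\log n,\sqrt n\})$, which leaves a logarithmic gap for intermediate $k$. We do not know whether the logarithm in Theorem 3.6 is needed, or whether the targets of Lemma 3.1 can be computed efficiently. Finally, we have not addressed the airlines' incentives to report their costs, for which separate obstacles are known [18].
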